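# An Oracle Bernstein–von Mises Theorem for Bayesian Image Mediation Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian image mediation analysis (BIMA) assigns soft-thresholded Gaussian process priors to two coefficient images and reports their product, the spatially varying mediation effect (SVME). The posterior of the SVME is known to be consistent in the empirical $L_1$ norm. We determine its asymptotic shape in any spatial dimension, for smooth kernels and coefficients that leave zero transversally. Up to an error $o(n^{-1/2})$ in the same norm, it equals the posterior of an oracle who knows both supports and their signs, and it is Gaussian. The posterior contracts in the supremum norm, and total and regional indirect effects satisfy a Bernstein–von Mises theorem with the oracle variance. Credible intervals have nominal coverage when the individual effects obey the identification constraint of BIMA. They undercover when these effects are sampled from a population. We compute the limiting coverage and give a correction.

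**Keywords:** spatially varying mediation effects; soft-thresholded Gaussian process; Bernstein–von Mises theorem; oracle property.

## 1 Introduction

When a brain image mediates the effect of an exposure on an outcome, investigators want to know where mediation occurs and how large it is. Lindquist (2012) formulated these questions through functional structural equations. Xu, Johnson, Heitzeg and Kang (2023) developed BIMA, which gives the exposure-to-image coefficient $\alpha$ and the image-to-outcome coefficient $\beta$ the soft-thresholded Gaussian process (STGP) prior of Kang, Reich and Staicu (2018). Their main result, Theorem 3, states that the posterior of $\mathcal E=\alpha\beta$ is consistent in the empirical $L_1$ norm. Their application also reports a credible interval for the natural indirect effect (NIE). Consistency does not tell us whether such intervals are reliable.

Distribution theory for indirect effects goes back to Sobel (1982). Zhou, Wang and Zhao (2020) and Lahiry, Mukherjee and Sur (2026) study frequentist inference with high-dimensional mediators, and Tan, Li and Xue (2026) treat object-valued mediators. Zhang and Daniels (2026) prove a Bernstein–von Mises theorem for a one-step corrected mediation posterior. For images, Xu, Yang and Kang (2024) analyze the bias caused by unobserved confounders. These papers do not describe the limiting distribution of an STGP posterior.

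In Bayesian nonparametrics, Lian et al. (2016) obtain prediction rates for functional regression. Knapik, van der Vaart and van Zanten (2011) and Castillo and Rousseau (2015) prove limit theorems for functionals. Jiang and Tokdar (2021) establish variable selection consistency for Gaussian process regression. Closest in form to our result are the Gaussian approximations for sparse vectors of Castillo, Schmidt-Hieber and van der Vaart (2015) and Li and Lu (2026), whose priors put discrete weights on supports. The support of an STGP is instead an excursion set with a free boundary, and it is never recovered exactly.

We strengthen the theorem of Xu et al. (2023) from consistency to a distributional approximation of the whole mediation map. On each true support, the posterior of the latent process merges in total variation with a conjugate Gaussian posterior. Off the support, the latent process stays below the threshold outside a shrinking boundary layer. To our knowledge, this is the first such result for image mediation.

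The proof compares the posterior with a Gaussian measure that uses only data from the interior of the support. The remaining data contribute a likelihood ratio of mean one. Small false activations are therefore no more probable, up to a bounded factor, than under that Gaussian measure, where a convexity argument rules them out.

Section 2 introduces the model and the oracle. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2 The Image Mediation Model

### 2.1 General Notation

Let $\mathcal S=[0,1]^d$ be divided into $p$ equal cubic voxels with centers $s_1,\dots,s_p$. Put $\langle f,g\rangle=p^{-1}\sum_jf(s_j)g(s_j)$, and let $\|\cdot\|$ and $\|\cdot\|_1$ be the empirical $L_2$ and $L_1$ norms. Adjoints, traces and standard Gaussian vectors in $\mathbb R^p$ refer to this inner product. The norm $\|\cdot\|_\infty$ is the supremum over all of $\mathcal S$, and $|\cdot|$ is the Euclidean norm. We write $H^b$ for the Sobolev space on $\mathcal S$ and $\Phi$ for the standard normal distribution function. Positive constants $c,C$ do not depend on $n$ or $p$.

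### 2.2 Structural Equation Models

For $i=1,\dots,n$, the outcome $Y_i$ and the image $M_i$ follow

$$Y_i=\langle\beta,M_i\rangle+\gamma X_i+\xi^\top\mathbf C_i+\sigma_YZ_{i0},\tag{1}$$

$$M_i(s_j)=\alpha(s_j)X_i+\zeta(s_j)^\top\mathbf C_i+\eta_i(s_j)+\sqrt p\,\sigma_MZ_{ij}.\tag{2}$$

The $Z_{ij}$ are independent standard normal variables. We condition on the exposures $X_i$ and the confounders $\mathbf C_i\in\mathbb R^q$. The integrated intensity $M_i(s_j)/p$ has noise variance $\sigma_M^2/p$. This is the Wiener scaling that Xu et al. (2023, equation (5)) adopt for asymptotics.

Let $\tilde{\mathbf X}=(\mathbf X,\mathbf C)$ be the $n\times(q+1)$ design matrix, and let $n'=n-q-1$. Let the $n'$ columns of $\mathbf U$ be an orthonormal basis of the orthogonal complement of its column space. For images $\phi_1,\dots,\phi_n$, define the residual covariance operator by

$$\langle u,\mathrm{Cov}(\phi)u\rangle=|\mathbf U^\top(\langle u,\phi_i\rangle)_{i\le n}|^2/n'.$$

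### 2.3 Prior Specifications

Let $T_\nu(x)=\mathrm{sgn}(x)(|x|-\nu)_+$. For $\theta\in\{\alpha,\beta\}$, the prior is

$$\theta=T_{\nu_\theta}(\tilde\theta),\qquad\tilde\theta\sim\mathcal{GP}(0,\sigma_\theta^2\kappa),\qquad\nu_\theta>0.$$

The vector $(\gamma,\xi)$ has a centered nondegenerate normal prior. The $\zeta_k$ and $\eta_i$ have Gaussian process priors, the latter conditioned on $\tilde{\mathbf X}^\top(\eta_i(s))_{i\le n}=0$, as in the BIMA sampler. These blocks are independent. Variances and thresholds are fixed, as in the proofs of Xu et al. (2023). We denote the posterior by $\Pi_n$ and true values by a subscript $0$.

### 2.4 Mediation Effects and the Oracle Posterior

The SVME is $\mathcal E=\alpha\beta$. Under the causal assumptions of Xu et al. (2023), $\langle1,\mathcal E\rangle$ is the NIE per unit of exposure. The contribution of a region $\mathcal R$ is $\langle1_{\mathcal R},\mathcal E\rangle$.

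Let $A_\theta=\{s:\theta_0(s)\ne0\}$, and define

$$\theta^\circ=1_{A_\theta}(\tilde\theta-\nu_\theta\,\mathrm{sgn}\,\theta_0),\qquad\mathcal E^\circ=\alpha^\circ\beta^\circ.$$

The *oracle posterior* $\Pi_n^\circ$ has the same priors as $\Pi_n$, but uses $\alpha^\circ,\beta^\circ$ in place of $\alpha,\beta$ in (1)–(2). Since $\theta^\circ$ is affine in $\tilde\theta$, the processes $\tilde\alpha$ and $\tilde\beta$ are independent and Gaussian under $\Pi_n^\circ$.

## 3 Theoretical Properties

### 3.1 Notation and Assumptions

**Assumption 1.** The reproducing kernel Hilbert space $\mathbb H$ of $\kappa$ is dense in $C(\mathcal S)$ and continuously embedded in $H^b$ for some $b>2d$. Moreover, $p\ge n^{d/2}$.

Matérn kernels with smoothness above $3d/2$ and the squared exponential kernel qualify.

**Assumption 2.** For $\theta\in\{\alpha,\beta\}$, we have $\theta_0=T_{\nu_\theta}(g_\theta)$ for a fixed $g_\theta\in\mathbb H$. This function satisfies $|g_\theta|<\nu_\theta$ on $\partial\mathcal S$, and $\nabla g_\theta\ne0$ wherever $|g_\theta|=\nu_\theta$.

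The supports may have several components, and either may be empty. The second condition on $g_\theta$ says that $\theta_0$ leaves zero with a nonzero slope.

**Assumption 3.**

(a) $\mathbf X^\top\mathbf C=0$, and the eigenvalues of $\tilde{\mathbf X}^\top\tilde{\mathbf X}/n$ lie in $[c,C]$.

(b) $\|\zeta_{k,0}\|$, $|\gamma_0|$ and $|\xi_0|$ are bounded.

(c) The true individual effects satisfy $n^{-1}\sum_i\|\eta_i\|_{C^1}^2\le C$ and $\sqrt n\|\bar\eta\|\le C$, where $\bar\eta=\sum_iX_i\eta_i/|\mathbf X|^2$.

Orthogonality in (a) is obtained by residualizing the exposure on the confounders before fitting, in the spirit of Hahn et al. (2018). This leaves $\alpha,\beta,\gamma$ unchanged and redefines $\zeta$ and $\xi$, whose true values may depend on $n$. The identification constraint of BIMA gives $\bar\eta=0$, so (c) relaxes it. We impose no singular value condition on the images.

For a sufficiently large constant $M$, put

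$$\epsilon_n=n^{-1/2+d/(4b)},\qquad r_n=M\epsilon_n\sqrt{\log n},\qquad\mathcal B_\theta(x)=\{s:\big||g_\theta(s)|-\nu_\theta\big|\le x\}.$$

The boundary layer $\mathcal B_\theta(r_n)$ has volume $O(r_n)$, and $r_n^2=o(n^{-1/2})$. All posterior limits below are in probability under the true distribution $P_0$.

### 3.2 Oracle Approximation

We first treat the two coefficients separately.

**Theorem 1.** Suppose Assumptions 1–3 hold, and let $\theta\in\{\alpha,\beta\}$.

(a) The total variation distance between the laws of $\tilde\theta|_{\bar A_\theta}$ under $\Pi_n$ and $\Pi_n^\circ$ tends to zero.

(b) With $\Pi_n$-probability tending to one, $\|\theta-\theta_0\|_\infty\le r_n$ and $\|\theta^\circ-\theta_0\|_\infty\le r_n$. On the same event, $\theta=\theta^\circ$ and $\mathrm{sgn}\,\theta=\mathrm{sgn}\,\theta_0$ everywhere outside $\mathcal B_\theta(r_n)$.

Our main result concerns their product.

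**Theorem 2 (Oracle approximation of the SVME).** Under Assumptions 1–3, the total variation distance between the laws of $(\alpha^\circ,\beta^\circ)$ under $\Pi_n$ and $\Pi_n^\circ$ tends to zero. With $\Pi_n$-probability tending to one,

$$\|\mathcal E-\mathcal E_0\|_\infty\le Cr_n,\qquad\|\mathcal E-\mathcal E^\circ\|_1\le Cr_n^2,$$

$$\big\|\mathcal E-\mathcal E_0-\alpha_0(\beta^\circ-\beta_0)-\beta_0(\alpha^\circ-\alpha_0)\big\|_1\le Cr_n^2.\tag{3}$$

The first bound implies the conclusion of Theorem 3 of Xu et al. (2023), with a stronger norm and a rate. By the second, draws of the SVME from BIMA and from the oracle can be coupled to within $o(n^{-1/2})$ in $\|\cdot\|_1$. By (3), the posterior of $\mathcal E$ is Gaussian to the same accuracy.

### 3.3 Asymptotic Normality and Coverage

Let $\varphi$ be Riemann integrable on $\mathcal S$, and put $\Theta=\langle\varphi,\mathcal E\rangle$. Define

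$$\psi_\alpha=\varphi\beta_01_{A_\alpha},\qquad\psi_\beta=\varphi\alpha_01_{A_\beta}.$$

Let $\Sigma_\beta$ be the compression of $\sigma_M^2I+\mathrm{Cov}(\eta)$ to the voxels in $A_\beta$, and set

$$V_n=\frac{n\sigma_Y^2}{n'}\langle\psi_\beta,\Sigma_\beta^{-1}\psi_\beta\rangle+\frac{n\sigma_M^2}{|\mathbf X|^2}\|\psi_\alpha\|^2.$$

**Theorem 3 (Bernstein–von Mises).** Under Assumptions 1–3, there are random variables

$$\Delta_n\sim N\big(\sqrt n\langle\psi_\alpha,\bar\eta\rangle,\,V_n\big)$$

such that the bounded Lipschitz distance between the posterior law of $\sqrt n(\Theta-\Theta_0)$ and $N(\Delta_n,V_n)$ tends to zero. The same holds jointly for finitely many $\varphi$, with covariances obtained from $V_n$ by polarization.

Both $\psi_\alpha$ and $\psi_\beta$ vanish outside $A_\alpha\cap A_\beta$. For example, when $\mathrm{Cov}(\eta)=0$, the variance for the NIE is

$$\frac{\sigma_Y^2}{\sigma_M^2}\int_{A_\beta}\alpha_0^2+\frac{n\sigma_M^2}{|\mathbf X|^2}\int_{A_\alpha}\beta_0^2+o(1).$$

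This is the information bound with known supports. With unrestricted supports, both integrals would extend over $\mathcal S$. Thus locations that lie on only one of the two pathways add no variance in this example.

**Corollary 1 (Coverage).** Suppose Assumptions 1–3 hold and $\int|\varphi\mathcal E_0|>0$. Let $I_n$ be the equal-tailed credible interval for $\Theta$ of level $2\Phi(z)-1$.

(a) If $\bar\eta=0$, then $P_0(\Theta_0\in I_n)\to2\Phi(z)-1$.

(b) In place of Assumption 3(c), let the $\eta_i$ be independent copies of a centered Gaussian element of $C^1(\mathcal S)$, independent of the $Z_{ij}$, with covariance operator $K_\eta$ on the grid. Put $V_n'=n|\mathbf X|^{-2}\langle\psi_\alpha,K_\eta\psi_\alpha\rangle$. Then

$$P_0(\Theta_0\in I_n)=E\Big[2\Phi\Big(z\sqrt{V_n/(V_n+V_n')}\Big)-1\Big]+o(1).$$

(c) In the setting of (b), let $P$ average over the cells of a partition of $\mathcal S$ into $\lceil\log n\rceil^d$ equal cubes. From one posterior draw, compute $\hat\psi=P(\varphi\beta1_{\{\alpha\ne0\}})$ and

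$$\hat V'=n|\mathbf X|^{-2}\big\{\langle\hat\psi,\mathrm{Cov}(M)\hat\psi\rangle-\sigma_M^2\|\hat\psi\|^2\big\}_+.$$

Keep the midpoint of $I_n$ and replace its half-width $w$ by $(w^2+z^2\hat V'/n)^{1/2}$. The coverage of this interval tends to $2\Phi(z)-1$.

The undercoverage in (b) has a simple source. The prior constraint sets $\bar\eta$ to zero, so the posterior omits its sampling variation.

**Corollary 2 (Sign recovery).** Suppose Assumptions 1–3 hold.

(a) With posterior probability tending to one, $\mathrm{sgn}\,\mathcal E=\mathrm{sgn}\,\mathcal E_0$ outside $\mathcal B_\alpha(r_n)\cup\mathcal B_\beta(r_n)$. If a compact set $\mathcal R$ is disjoint from $\bar A_\alpha\cap\bar A_\beta$, then $\Pi_n(\mathcal E\equiv0\text{ on }\mathcal R)\to1$.

(b) If $s_0\in A_\alpha\cap\partial A_\beta$, then $\mathcal E_0(s_0)=0$, but $\liminf_nE\,\Pi_n\{\mathcal E(s_0)\ne0\}>0$.

Part (a) covers the null hypotheses $\alpha_0\equiv0$, $\beta_0\equiv0$ and separated supports. Part (b) shows that the boundary must be excluded from the sign consistency statement in Corollary 2 of Xu et al. (2023).

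## 4 Conclusions

The BIMA posterior behaves asymptotically as if both supports were known. This gives its full first-order distribution and identifies when its credible intervals are valid.

The stronger conclusion has a cost. Compared with the consistency theorem, we assume transversal boundaries, a different smoothness condition on the kernel, and an exposure orthogonal to the confounders. We do not claim that $b>2d$ is necessary. As with other oracle properties, the results hold at a fixed truth and should not be read as uniform over vanishing signals (Leeb and Pötscher, 2005). Unknown variances, and noise of smaller order than in (2), are not covered.

## References

Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* 12, 239–252.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 207–216.

Brudnyi, Yu. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 345–356.

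Castillo, I. and Rousseau, J. (2015). A Bernstein–von Mises theorem for smooth functionals in semiparametric models. *Ann. Statist.* 43, 2353–2383.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43, 1986–2018.

Dupont, T. and Scott, R. (1980). Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 441–463.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference.* Cambridge University Press.

Hahn, P. R., Carvalho, C. M., Puelz, D. and He, J. (2018). Regularization and confounding in linear regression for treatment effect estimation. *Bayesian Anal.* 13, 163–182.

Jiang, S. and Tokdar, S. T. (2021). Variable selection consistency of Gaussian process regression. *Ann. Statist.* 49, 2491–2505.

Kang, J., Reich, B. J. and Staicu, A.-M. (2018). Scalar-on-image regression via the soft-thresholded Gaussian process. *Biometrika* 105, 165–184.

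Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39, 2626–2657.

Lahiry, S., Mukherjee, R. and Sur, P. (2026). Inference in high-dimensional linear mediation models. arXiv:2611.25864.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: facts and fiction. *Econometric Theory* 21, 21–59.

Li, H. and Lu, X. (2026). Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

Lian, H., Choi, T., Meng, J. and Jo, S. (2016). Posterior convergence for Bayesian functional linear regression. *J. Multivariate Anal.* 150, 27–41.

Lindquist, M. A. (2012). Functional causal mediation analysis with an application to brain connectivity. *J. Amer. Statist. Assoc.* 107, 1297–1309.

Maurin, K. (1961). Abbildungen vom Hilbert–Schmidtschen Typus und ihre Anwendungen. *Math. Scand.* 9, 359–371.

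Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. *Ann. Statist.* 39, 1471–1495.

Sobel, M. E. (1982). Asymptotic confidence intervals for indirect effects in structural equation models. *Sociol. Methodol.* 13, 290–312.

Tan, W., Li, B. and Xue, L. (2026). A unified framework for nonlinear mediation analysis of random objects. arXiv:2603.29058.

Tsirelson, V. S. (1975). The density of the distribution of the maximum of a Gaussian process. *Theory Probab. Appl.* 20, 847–856.

van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.* 36, 1435–1463.

Xu, Y., Johnson, T. D., Heitzeg, M. and Kang, J. (2023). Bayesian image mediation analysis. arXiv:2310.16284.

Xu, Y., Yang, S. and Kang, J. (2024). Bayesian structured mediation analysis with unobserved confounders. arXiv:2407.04142.

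Zhang, Y. and Daniels, M. J. (2026). A case study of causal mediation using Bayesian nonparametrics and semiparametric corrections. arXiv:2606.20148.

Zhou, R. R., Wang, L. and Zhao, S. D. (2020). Estimation and inference for the indirect effect in high-dimensional linear mediation models. *Biometrika* 107, 573–589.

## Appendix A Proof

All statements are for sufficiently large $n$. Put

$$h=n^{-1/(2b)},\qquad k=h^{-d},\qquad\epsilon=\epsilon_n=\sqrt{k/n}=h^{b-d/2},\qquad\delta=n^{-1/4}.$$

Since $b>2d$, we have $k\le n^{1/4-c}$, and hence

$$k\delta\to0,\qquad\sqrt k\,\epsilon+r_n=o(\delta),\qquad\delta=o(h),\qquad nr_n^3\to0,\qquad k^3/n\to0.\tag{4}$$

In A.1–A.4 we fix one equation and drop the subscript $\theta$. We write $f=\tilde\theta$, denote its prior by $\Pi$, and give $\mathbb H$ the norm associated with this prior. Set

$$u=T_\nu f-\theta_0,\qquad u^\circ=\theta^\circ-\theta_0=1_A(f-g).$$

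Both are 1-Lipschitz functions of $f$ for $\|\cdot\|$, and both vanish at $f=g$.

### A.1 Local approximation

Fix $b'\in((b+d)/2,\,b-d/2)$. We use three classical facts.

1. The embedding $H^b\to H^{b'}$ is Hilbert–Schmidt because $b-b'>d/2$ (Maurin, 1961). Hence so is $\iota:\mathbb H\to H^{b'}$, and $f$ takes values in $H^{b'}\subset C^1$.
2. For $r>d/2$ and a cube $Q$ of side $\ell$, there is a linear map $P_Q$ into the polynomials of degree less than $r$ with $\sup_Q|\phi-P_Q\phi|\le C\ell^{r-d/2}|\phi|_{H^r(Q)}$. This follows from Dupont and Scott (1980), Sobolev embedding and scaling.
3. If $E\subset Q$ has at least a fixed fraction of the volume of $Q$, polynomials of bounded degree satisfy $\sup_Q|P|\le C\sup_E|P|$ (Brudnyi and Ganzburg, 1973).

Let $\omega(\phi)$ be the supremum, over cubes of side $2h$ in $\mathcal S$, of the uniform distance on the cube from $\phi$ to the polynomials of degree less than $b$. This is a seminorm, and fact 2 gives

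$$\omega(\phi)\le C\epsilon\|\phi\|_{\mathbb H},\qquad\omega(\phi)\le Ch^{b'-d/2}\|\phi\|_{H^{b'}}=o(\delta)\|\phi\|_{H^{b'}}.\tag{5}$$

By Assumption 2, $|\nabla g|\ge c$ on $\mathcal B(x_0)$ for some $x_0>0$. Therefore $\bar A=\{|g|\ge\nu\}$. For small $x$, the set $\mathcal B(x)$ has volume at most $Cx$ and lies within distance $Cx$ of $\partial A$. A voxel with center in $\mathcal B(x)$ is contained in $\mathcal B(x+Cp^{-1/d})$. It follows that

$$\|1_{\mathcal B(x)}\|_1\le Cx\qquad(x\ge n^{-1/2}),\tag{6}$$

$$|\phi(s)|\le\sup_{\bar A}|\phi|+C\|\phi\|_{C^1}(\nu-|g(s)|)\qquad(s\notin\bar A,\ \phi\in C^1).\tag{7}$$

If $A$ is empty, (7) holds with the supremum equal to zero, because $\nu-|g|\ge c$.

Define $A_-=\{|g|>\nu+\delta\}$ and $A_+=\{|g|\ge\nu-\delta\}$.

**Lemma 1.** Each $s\in A_+$ has an associated cube $Q_s\subset A_-$ of side $ch$ with the following property. If a continuous $\phi$ satisfies $|\phi|\le y$ at half or more of the voxel centers in $Q_s$, then $|\phi(s)|\le C\{y+\omega(\phi)\}$. In particular,

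$$\phi(s)^2\le C\epsilon^2\big(n\|1_{A_-}\phi\|^2+\|\phi\|_{\mathbb H}^2\big)\qquad(s\in A_+,\ \phi\in\mathbb H).\tag{8}$$

*Proof.* Let $Q\subset\mathcal S$ be the cube of side $2h$ centered at $s$. If $s\in\mathcal B(x_0)$, move a distance $h/2$ in the direction of $\nabla|g|(s)$ and center $Q_s$ there. Otherwise center it at $s$. Since $\delta=o(h)$, a small $c$ ensures $Q_s\subset A_-\cap Q$.

Choose a polynomial $P$ within $\omega(\phi)$ of $\phi$ on $Q$. The voxels with centers in $Q_s$ at which $|\phi|\le y$ occupy a fixed fraction of $Q$. On these voxels, the gradient bound $|\nabla P|\le Ch^{-1}\sup_Q|P|$ gives

$$|P|\le y+\omega(\phi)+C(hp^{1/d})^{-1}\sup_Q|P|.$$

Apply fact 3 and absorb the last term, using $hp^{1/d}\to\infty$. This proves the first claim. By Chebyshev's inequality we may always take $y=C\sqrt k\|1_{A_-}\phi\|$. Together with (5), this gives (8). ∎

### A.2 Reduction to a Gaussian experiment

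Both equations will be reduced to the likelihood ratio

$$L(u)=\exp\{\langle\Xi,u\rangle-\tfrac12\langle u,Su\rangle\},\qquad\Xi=\sqrt t\,\mathsf z+\mathsf B^*e,\qquad S=tI+\mathsf B^*\mathsf B.\tag{9}$$

Here $\mathsf z$ and $e$ are independent standard Gaussian vectors, $t\asymp n$, and $\mathsf B$ is deterministic with $\mathrm{tr}(\mathsf B^*\mathsf B)\le Cn$. Meister (2011) uses a related reduction for functional regression.

The posterior factorizes over the two equations, so they can be treated separately.

*Mediator equation.* Put $\hat\alpha=\sum_iX_iM_i/|\mathbf X|^2$. The vector $\mathbf X$ is orthogonal to $\mathbf C$ and, under the prior, to $\eta$. The marginal likelihood of $\alpha$ is therefore proportional to $\exp(-t\|\hat\alpha-\alpha\|^2/2)$, where $t=|\mathbf X|^2/\sigma_M^2$. If $\bar\eta=0$, this is exactly (9) with $\mathsf B=0$ and $\Xi=t(\hat\alpha-\alpha_0)$.

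In general, the law of $\hat\alpha$ is shifted by $\bar\eta$. Since $t\|\bar\eta\|^2\le C$, the shifted and unshifted laws are mutually contiguous. It thus suffices to prove convergence in probability for this equation when $\bar\eta=0$.

*Outcome equation.* Put $\tau=\sigma_M/\sigma_Y$, $e=\mathbf U^\top(Z_{i0})_i$, and

$$\mathsf Mu=\sigma_Y^{-1}\mathbf U^\top(\langle u,M_i\rangle)_i=\mathsf Bu+\tau\mathsf Zu,\qquad\mathsf Bu=\sigma_Y^{-1}\mathbf U^\top(\langle u,\eta_i\rangle)_i.$$

The $n'$ rows of $\mathsf Z$ are independent standard Gaussian vectors, independent of $e$. Integrating out $(\gamma,\xi)$ gives a likelihood proportional to $\tilde L(u)\varpi(u)$, where

$$\tilde L(u)=\exp\{e^\top\mathsf Mu-\tfrac12|\mathsf Mu|^2\},\qquad\varpi(u)=\exp\{-\tfrac12\hat\gamma(u)^\top\Omega^{-1}\hat\gamma(u)\}\le1.$$

Here $\hat\gamma(u)$ is the least squares coefficient of $(Y_i-\langle\beta_0+u,M_i\rangle)_i$ on $\tilde{\mathbf X}$. The matrix $\Omega$ is the prior covariance of $(\gamma,\xi)$ plus $\sigma_Y^2(\tilde{\mathbf X}^\top\tilde{\mathbf X})^{-1}$.

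Take $t=n'\tau^2$ and $\mathsf z=\mathsf Z^*e/|e|$. Given $e$, the vector $\mathsf z$ is standard Gaussian. This defines (9) on the same probability space, with

$$S=n'\sigma_Y^{-2}\{\sigma_M^2I+\mathrm{Cov}(\eta)\}.$$

The next lemma follows the standard testing method (Ghosal and van der Vaart, 2017, Chapter 8).

**Lemma 2.** For some $c_0$, we have $\int L(u)\,d\Pi\ge e^{-c_0k}$ with probability tending to one. For every $c_1$ there is $M_1$ such that

$$\int_{\|u\|>M_1\epsilon}L(u)\,d\Pi=o_P(e^{-c_1k}).$$

The latter bound also holds for $\tilde L$. All assertions hold with $u^\circ$ in place of $u$.

*Proof.* Apply fact 2 on a partition into $J^d\le p$ cubes and sum the squared errors. The evaluation map $\mathbb H\to\mathbb R^p$ is then within $CJ^{-b}$ of a map of rank at most $CJ^d$. Hence the prior covariance on the grid has eigenvalues $\lambda_l\le Cl^{-2b/d}$.

For $l\le k$, the $l$th principal component has modulus at most $n^{-1/2}$ with probability at least $c(l/k)^{b/d}$. The product of these probabilities is at least $e^{-Ck}$. The remaining components have expected squared norm at most $C\epsilon^2$. Thus $\Pi(\|f\|<C\epsilon)\ge e^{-Ck}$.

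We use the following case of Theorem 2.1 of van der Vaart and van Zanten (2008). Suppose $\|g\|_{\mathbb H}^2-\log\Pi(\|f\|<x)\le nx^2$. Then $\Pi(\|f-g\|<2x)\ge e^{-nx^2}$. Moreover, if $D>1$ and $e^{-Dnx^2}<1/2$, some set of prior mass at least $1-e^{-Dnx^2}$ is covered by $e^{6Dnx^2}$ balls of radius $3x$. The hypothesis holds with $x=C\epsilon$.

Let $\bar\Pi$ be the prior conditioned on $\|f-g\|<2x$. Jensen's inequality gives

$$\log\int L(u)\,d\Pi\ge-Ck+\Big\langle\Xi,\int u\,d\bar\Pi\Big\rangle.$$

The last term is centered with variance $O(k)$. This proves the first claim.

For each fixed $v$, Anderson's inequality and chi-square tail bounds give $c\sqrt n\|v\|\le|\mathsf Mv|\le C\sqrt n\|v\|$ with probability at least $1-e^{-cn}$. Let $u_j$ be the images of the centers of the covering balls. For those with $\|u_j\|\ge M_1\epsilon/2$, use the tests

$$\phi_j=1\{e^\top\mathsf Mu_j\ge|\mathsf Mu_j|^2/2\}.$$

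Conditioning on $\mathsf M$ gives $E\phi_j\le e^{-cM_1^2k}+e^{-cn}$.

Multiplication by $\tilde L(u)$ shifts $e$ by $\mathsf Mu$. If $\|u-u_j\|\le3x$ and $M_1$ is large, the two norm bounds give $|\mathsf M(u-u_j)|\le|\mathsf Mu_j|/4$. Therefore

$$E\{\tilde L(u)(1-\phi_j)\}\le e^{-cM_1^2k}+2e^{-cn}.$$

Put $\phi=\max_j\phi_j$. Choose $D$ large and then $M_1$ large. Since $k=o(n)$, we have $E\phi\to0$ and

$$E\Big[(1-\phi)\int_{\|u\|>M_1\epsilon}\tilde L(u)\,d\Pi\Big]\le e^{-Dnx^2}+e^{-cM_1^2k}+2e^{-cn}=o(e^{-c_1k}).$$

For $L$, replace $\mathsf M$ by $S^{1/2}$ and $e$ by $S^{-1/2}\Xi$. We used only that $f\mapsto u$ is 1-Lipschitz and vanishes at $g$, so the proof also applies to $u^\circ$. ∎

**Lemma 3.** In the outcome equation, replacing $\tilde L\varpi$ by $L$ changes the posterior of $f$ by $o_P(1)$ in total variation. This holds for both $\Pi_n$ and $\Pi_n^\circ$.

*Proof.* Let $\varpi_0\ge c$ be the value of $\varpi$ with $(\gamma_0,\xi_0)$ in place of $\hat\gamma(u)$. The logarithm of $\tilde L\varpi/(\varpi_0L)$ is

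$$D(u)=\tau(|e|-\sqrt{n'})\langle\mathsf z,u\rangle-\tfrac12\{|\mathsf Mu|^2-\langle u,Su\rangle\}+\log\{\varpi(u)/\varpi_0\}.$$

Take $M_1$ from Lemma 2 with $c_1=c_0$, and fix $u$ with $\|u\|\le M_1\epsilon$. We have

$$|\mathsf Mu|^2-\langle u,Su\rangle=2\tau(\mathsf Bu)^\top\mathsf Zu+\tau^2(|\mathsf Zu|^2-n'\|u\|^2).$$

Also, $\hat\gamma(u)-(\gamma_0,\xi_0)$ is Gaussian with mean $O(\|u\|)$ and covariance $O(1/n)$. For any fixed $c_2$, Gaussian and chi-square tail bounds show that, outside an event of probability $e^{-c_2k}$,

$$|D(u)|\le C\big(k\epsilon+\sqrt{nk}\,\epsilon^2+\epsilon\big)\le C\sqrt{k^3/n}=:a_n\to0.$$

Next, $EL(u)^2=e^{\langle u,Su\rangle}$ and $E\tilde L(u)^2=Ee^{|\mathsf Mu|^2}$ are at most $e^{C'k}$, where $C'$ does not depend on $c_2$. For large $c_2$, the Cauchy–Schwarz inequality and Fubini's theorem give

$$\int1\{\|u\|\le M_1\epsilon,\ |D(u)|>a_n\}(L+\tilde L)\,d\Pi=o_P(e^{-c_0k}).$$

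Combining this with Lemma 2 yields $\int|\tilde L\varpi/\varpi_0-L|\,d\Pi=o_P(\int L\,d\Pi)$, which proves the claim. The argument for $u^\circ$ is identical. ∎

From now on, $\Pi_n$ and $\Pi_n^\circ$ denote the posteriors in experiment (9).

### A.3 A Gaussian reference posterior

Let $\mathbb H_0=\{\phi\in\mathbb H:\phi=0\text{ on }A\}$ and $\mathbb H_1=\mathbb H_0^\perp$. Let $g_*$ be the projection of $g$ onto $\mathbb H_1$. Expanding the prior in orthonormal bases of these subspaces gives

$$f=f_1+W,$$

where $f_1$ and $W$ are independent Gaussian elements of $C^1$, and $W=0$ on $\bar A$. We regard all posteriors as laws of $(f_1,W)$.

Factor $L=L_-L'$, where

$$L_-(v)=\exp\{\sqrt t\langle\mathsf z,1_{A_-}v\rangle-\tfrac t2\|1_{A_-}v\|^2\}.$$

The factor $L'$ uses only $e$ and the coordinates of $\mathsf z$ outside $A_-$, so it is independent of $L_-$. It is a Gaussian likelihood ratio with squared information norm

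$$\|v\|_*^2=t\|1_{A_-^c}v\|^2+|\mathsf Bv|^2\le Cn\|v\|^2.$$

For fixed $v,v'$, it follows that

$$EL'(v)=1,\qquad E|L'(v)-L'(v')|\le\min(2,\|v-v'\|_*).\tag{10}$$

Define $\mu(df)\propto L_-(f-g)\Pi(df)$. Let $\mathbb P$ and $\mathbb E$ refer to the joint law of the data and a draw from $\mu$. Under both $\mu$ and $\Pi_n^\circ$, the process $W$ keeps its prior law and is independent of $f_1$.

**Lemma 4.** Under $\mathbb P$:

(a) $\|f_1-g_*\|_{C^1}\to0$ in probability;

(b) $\sup_{A_+}|f-g|\le r_n$ with probability tending to one;

(c) $\mathbb E\|u^\circ\|_*^2\le C$.

*Proof.* Let $R$ be the inverse of the operator on $\mathbb H$ with quadratic form

$$\mathsf q(\phi)=\|\phi\|_{\mathbb H}^2+t\|1_{A_-}\phi\|^2.$$

Identify a continuous linear functional $\ell$ with its representer in $\mathbb H$. By Gaussian conjugacy, $\ell(f-g)$ is normal under $\mathbb P$, with mean $-\ell(Rg)$ and variance $\langle\ell,(2R-R^2)\ell\rangle_{\mathbb H}$. Here the posterior covariance contributes $R$, and the sampling covariance of the posterior mean contributes $R-R^2$. Put

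$$\sigma^2(\ell)=\langle\ell,R\ell\rangle_{\mathbb H}=\sup_{\phi\ne0}\ell(\phi)^2/\mathsf q(\phi).$$

Since $0\preceq R\preceq I$,

$$|\mathbb E\,\ell(f-g)|\le\sigma(\ell)\|g\|_{\mathbb H},\qquad\sigma^2(\ell)\le\mathrm{Var}\,\ell(f-g)\le2\sigma^2(\ell).\tag{11}$$

(a) The operator $R$ is the identity on $\mathbb H_0$. Let $R_1$ be its restriction to $\mathbb H_1$. For $\phi\in\mathbb H_1$,

$$\mathsf q(R\phi)=\langle\phi,R\phi\rangle_{\mathbb H}\le\|\phi\|_{\mathbb H}^2.$$

By (8), $R\phi\to0$ on $A$. Every weak limit point of $R\phi$ therefore lies in $\mathbb H_0$. Hence $\langle\phi,R\phi\rangle_{\mathbb H}\to0$, and $R_1\to0$ strongly. Since $\iota$ is Hilbert–Schmidt, dominated convergence gives

$$\mathbb E\|f_1-g_*\|_{H^{b'}}^2\le C\|R_1g_*\|_{\mathbb H}^2+2\,\mathrm{tr}(\iota R_1\iota^*)\to0.$$

(b) By (8) and (11), at each point of $A_+$ the normal variable $f-g$ has mean and standard deviation $O(\epsilon)$. Take a union bound over an $n^{-1}$-net of $A_+$ with $O(n^d)$ points. Since $\|f-g\|_{C^1}=O_{\mathbb P}(1)$ by (a), the claim follows for large $M$.

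(c) The same pointwise bound and (6) give

$$n\,\mathbb E\|1_{A\setminus A_-}(f-g)\|^2\le Ck\delta\to0.$$

For $\ell(\phi)=\langle\psi,1_{A_-}\phi\rangle$, we have $\sigma^2(\ell)\le\|\psi\|^2/t$. Summing (11) over the rows of $\mathsf B$ gives

$$\mathbb E|\mathsf B1_{A_-}(f-g)|^2\le C\,\mathrm{tr}(\mathsf B^*\mathsf B)/t\le C.$$

These two bounds prove (c). ∎

We now describe the latent process off the support. Put $F=g_*+W$, so that $F=g$ on $\bar A$, and define

$$\Lambda=\sup_{s\notin\bar A}\frac{|F(s)|-\nu}{\nu-|g(s)|},\qquad\mathcal D=\{\Lambda<0\}.$$

The event $\mathcal D$ depends only on $W$ and does not vary with $n$. We also need

$$\mathcal V=\Big\{\sup_{A_+}|f-g|\le r_n,\ |f|<\nu\text{ off }A_+\Big\},\qquad\mathcal G=\Big\{\|u\|\le r_n,\ \sup_{\bar A}|f-g|\le\delta\Big\}.$$

On $\mathcal V$, both $|u|$ and $|u^\circ|$ are at most $r_n$. Outside $\mathcal B(r_n)$, we have $u=u^\circ$, and $T_\nu f$ has the sign of $\theta_0$. Thus $\mathcal V\subset\mathcal G$, and (6) gives

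$$\|u-u^\circ\|_1\le Cr_n^2,\qquad\|u-u^\circ\|_*^2\le Cnr_n^3\to0\qquad\text{on }\mathcal V.\tag{12}$$

**Lemma 5.** We have $\Pi(\mathcal D)>0$, $\mathbb P(\mathcal D\setminus\mathcal V)\to0$ and $\mathbb P(\mathcal G\setminus\mathcal D)\to0$.

*Proof.* By (7), $\Lambda\le-1+C\|F-g\|_{C^1}$. The function $g-g_*\in\mathbb H_0$ lies in the support of $W$ in $C^1$. Hence $\Pi(\Lambda\le-1/2)>0$.

The variable $\Lambda$ is a convex function of $W$, and Gaussian measures are log-concave (Borell, 1974). Thus $x\mapsto\log\Pi(\Lambda\le x)$ is concave and finite on $[-1/2,\infty)$. It is therefore continuous at zero, so $\Pi(\Lambda=0)=0$. This is the familiar continuity property of Gaussian suprema (Tsirelson, 1975).

Apply (7) to $f-F=f_1-g_*$, which equals $f-g$ on $\bar A$. On the event in Lemma 4(b), every $s\notin A_+$ satisfies

$$\frac{|f(s)|-\nu}{\nu-|g(s)|}\le\Lambda+\frac{r_n}{\delta}+C\|f_1-g_*\|_{C^1}=\Lambda+o_{\mathbb P}(1).$$

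The law of $\Lambda$ is fixed, so $\mathbb P(\mathcal D\setminus\mathcal V)\to0$.

If $\Lambda>0$, the continuous function $T_\nu F-\theta_0$ is not identically zero. Its empirical norm then converges to a positive limit. Also, $\|T_\nu f-T_\nu F\|\to0$ in probability by Lemma 4(a). Hence $\mathbb P(\Lambda>0,\ \|u\|\le r_n)\to0$. Together with $\Pi(\Lambda=0)=0$, this proves the last claim. ∎

### A.4 Proof of Theorem 1

*Step 1: $\Pi_n(\mathcal G)\to1$.* Gaussian concentration (Borell, 1975) gives

$$\Pi\{\omega(f)>E\omega(f)+x\}\le e^{-x^2/(2\sigma_\omega^2)},\qquad\sigma_\omega=\sup_{\|\phi\|_{\mathbb H}\le1}\omega(\phi).$$

By (4) and (5), for every fixed $a>0$,

$$\Pi\{\omega(f-g)>a\delta\}\le e^{-ca^2\delta^2/\epsilon^2}=o(e^{-c_0k}).$$

Since $EL(u)=1$, Lemma 2 shows that the posterior concentrates on

$$\{\omega(f-g)\le a\delta,\ \|u\|\le M_1\epsilon\}.$$

Take $f$ in this set and $s\in\bar A$. At half or more of the centers in $Q_s$, we have $|u|\le CM_1\sqrt k\,\epsilon=o(\delta)$. At these centers $|\theta_0|>\delta$, so $T_\nu f$ has the sign of $\theta_0$, and $u=f-g$. Lemma 1 gives

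$$|f(s)-g(s)|\le C\{o(\delta)+a\delta\}\le\delta$$

when $a$ is small. Thus $f\in\mathcal G$.

*Step 2: comparison with the oracle.* On $\mathcal G$, we have $u=f-g$ throughout $A_-$. Consequently,

$$\Pi_n(df\mid\mathcal G)\propto1_{\mathcal G}L'(u)\,\mu(df),\qquad\Pi_n^\circ(df\mid\mathcal D)\propto1_{\mathcal D}L'(u^\circ)\,\mu(df).$$

The factor $L'$ is independent of $\mu$. Fubini's theorem, (10), (12) and Lemma 5 therefore give

$$E\int\big|1_{\mathcal G}L'(u)-1_{\mathcal D}L'(u^\circ)\big|\,d\mu\le\mathbb P(\mathcal G\setminus\mathcal D)+2\,\mathbb P(\mathcal D\setminus\mathcal V)+C(nr_n^3)^{1/2}\to0.\tag{13}$$

*Step 3: normalization.* Under $\mu$, the event $\mathcal D$ is independent of $u^\circ$. Jensen's inequality yields

$$\int1_{\mathcal D}L'(u^\circ)\,d\mu\ge\Pi(\mathcal D)\exp\Big\{\int\log L'(u^\circ)\,d\mu\Big\}.$$

The exponent has expected modulus at most $\mathbb E\|u^\circ\|_*+\mathbb E\|u^\circ\|_*^2/2$, which is bounded by Lemma 4(c). The normalizing constant is thus bounded away from zero in probability. By (13) and Step 1,

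$$\|\Pi_n-\Pi_n^\circ(\cdot\mid\mathcal D)\|_{TV}\to0.$$

Under $\Pi_n^\circ$, conditioning on $\mathcal D$ does not change the law of $f|_{\bar A}=f_1|_{\bar A}$. This proves (a).

Finally, $E\int1_{\mathcal D\setminus\mathcal V}L'(u^\circ)\,d\mu=\mathbb P(\mathcal D\setminus\mathcal V)\to0$. Hence $\Pi_n(\mathcal V)\to1$, which proves (b). Lemma 3 and contiguity transfer both conclusions to the original model. ∎

### A.5 Proof of Theorem 2

The function $\theta^\circ$ is determined by $\tilde\theta|_{A_\theta}$, and both posteriors factorize over the two equations. Theorem 1(a) therefore gives the total variation claim.

On the events of Theorem 1(b), the functions $\alpha,\beta,\alpha^\circ,\beta^\circ$ are uniformly bounded. By (12),

$$\|\alpha-\alpha^\circ\|_1+\|\beta-\beta^\circ\|_1\le Cr_n^2.$$

The three bounds now follow from the identities

$$\mathcal E-\mathcal E^\circ=\alpha(\beta-\beta^\circ)+\beta^\circ(\alpha-\alpha^\circ),$$

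$$\mathcal E-\mathcal E_0=\alpha_0(\beta-\beta_0)+\beta_0(\alpha-\alpha_0)+(\alpha-\alpha_0)(\beta-\beta_0).\qquad∎$$

### A.6 Proof of Theorem 3

By Theorem 2 and Lemma 3, it suffices to find the law of

$$\sqrt n\langle\psi_\alpha,u_\alpha^\circ\rangle+\sqrt n\langle\psi_\beta,u_\beta^\circ\rangle$$

under the oracle posteriors in (9). The two terms are independent under these posteriors. We treat each by a conjugate calculation of the kind used by Knapik et al. (2011). A term with empty support is zero.

Let $S_A$ be the compression of $S$ to the voxels in $A$. Define

$$\mathsf D\phi=S_A^{1/2}(\phi|_A),\qquad J=(I+\mathsf D\mathsf D^*)^{-1},\qquad v=\sqrt nS_A^{-1/2}\psi,\qquad e_1=S_A^{-1/2}(\Xi|_A),$$

where the adjoint of $\mathsf D$ is taken with respect to $\mathbb H$. In (9), the vector $e_1$ is standard Gaussian. The oracle observes $\mathsf Dg+e_1$, and the prior of $\mathsf Df$ is $N(0,\mathsf D\mathsf D^*)$. Hence $\sqrt n\langle\psi,u^\circ\rangle=\langle v,\mathsf D(f-g)\rangle$ has a normal posterior with

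$$\text{mean }\ \langle v,e_1\rangle-\langle Jv,e_1\rangle-\langle\mathsf D^*Jv,g\rangle_{\mathbb H},\qquad\text{variance }\ \|v\|^2-\rho_n,\tag{14}$$

where

$$\rho_n=\langle v,Jv\rangle=\|Jv\|^2+\|\mathsf D^*Jv\|_{\mathbb H}^2=\inf_{\phi\in\mathbb H}\{\|v-\mathsf D\phi\|^2+\|\phi\|_{\mathbb H}^2\}.$$

We claim that $\rho_n\to0$. Put $\chi=nS_A^{-1}\psi$, extended by zero off $A$. Then $\|\chi\|\le C$ and

$$\chi=(n/t)\psi-t^{-1}\mathsf B^*\mathsf B\chi\qquad\text{on }A.$$

The function $\psi$ is fixed and Riemann integrable. The second term is zero in the mediator equation. In the outcome equation, it is a linear combination of the $\eta_i$ whose $C^1$ norm is bounded, by Assumption 3(c) and the Cauchy–Schwarz inequality.

Fix $a>0$. By the Arzelà–Ascoli theorem and the density of $\mathbb H$, there are $\phi_n\in\mathbb H$ with $\|\phi_n\|_{\mathbb H}\le C_a$ and $\|1_A(\chi-\phi_n)\|\le a$ for large $n$. Since $v=S_A^{1/2}\chi/\sqrt n$, taking $\phi=\phi_n/\sqrt n$ gives

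$$\rho_n\le Ca^2+C_a^2/n.$$

This proves the claim.

The mean in (14) is therefore $\langle v,e_1\rangle+o_P(1)$, and the variance is $n\langle\psi,S_A^{-1}\psi\rangle+o(1)$. The two leading variances sum to $V_n$.

Let $\Delta_n$ be the sum of the two variables $\langle v,e_1\rangle$. The mediator term equals $\sqrt n\langle\psi_\alpha,\hat\alpha-\alpha_0\rangle$, which has mean $\sqrt n\langle\psi_\alpha,\bar\eta\rangle$. Its remainder stays $o_P(1)$ when $\bar\eta\ne0$, by contiguity. The outcome term is centered normal, and it is independent of the mediator term because $\mathbf U^\top\mathbf X=0$. Thus $\Delta_n$ has the stated law.

The oracle laws are jointly Gaussian and $\Delta_n$ is linear in $\varphi$, so polarization gives the joint statement. ∎

### A.7 Proof of Corollary 1

Since $\int|\varphi\mathcal E_0|>0$, the variance $V_n$ is bounded away from zero and infinity. By Theorem 3, the endpoints of $I_n$ are

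$$\Theta_0+n^{-1/2}\{\Delta_n\pm z\sqrt{V_n}+o_P(1)\}.\tag{15}$$

This proves (a).

In (b), both quantities in Assumption 3(c) are bounded in probability. Theorem 3 holds along every deterministic sequence for which they are bounded, so (15) remains valid. By normality, $\bar\eta$ is independent of $\mathrm{Cov}(\eta)$, and $\sqrt n\langle\psi_\alpha,\bar\eta\rangle\sim N(0,V_n')$. Given $\mathrm{Cov}(\eta)$, we therefore have $\Delta_n\sim N(0,V_n+V_n')$. This proves (b).

For (c), Theorem 1(b) and (6) give $\|\varphi\beta1_{\{\alpha\ne0\}}-\psi_\alpha\|\to0$ in probability. Riemann integrability gives $\|P\psi_\alpha-\psi_\alpha\|\to0$. Hence $\|\hat\psi-\psi_\alpha\|\to0$.

The operator $\mathrm{Cov}(M)$ is the sample covariance of $n'$ independent centered Gaussian vectors with bounded covariance operator $K_\eta+\sigma_M^2I$. Consequently,

$$E\big\|P\{\mathrm{Cov}(M)-K_\eta-\sigma_M^2I\}P\big\|_{HS}^2\le C(\log n)^{2d}/n\to0.$$

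Thus $\hat V'-V_n'\to0$ in probability, and (c) follows from (15). ∎

### A.8 Proof of Corollary 2

The sign statement follows from Theorem 1(b). On the same event, $\mathcal E$ vanishes outside

$$\{|g_\alpha|\ge\nu_\alpha-r_n\}\cap\{|g_\beta|\ge\nu_\beta-r_n\}.$$

These compact sets shrink to $\bar A_\alpha\cap\bar A_\beta$, so they eventually miss $\mathcal R$. This proves (a).

For (b), consider the outcome equation. The derivation of (11) also applies to a draw from the oracle posterior, with

$$\mathsf q(\phi)=\|\phi\|_{\mathbb H}^2+\langle1_A\phi,S1_A\phi\rangle.$$

Let $\ell$ be evaluation at $s_0$. Since $|g(s_0)|=\nu>0$, this functional is nonzero on $\mathbb H$, so $\sigma(\ell)>0$. By (11), the normal variable $f(s_0)-g(s_0)$ has the sign of $g(s_0)$ with probability at least $\Phi(-\|g\|_{\mathbb H})$. On that event $|f(s_0)|>\nu$.

Theorem 1(a) transfers this lower bound to $\Pi_n$, up to $o(1)$. Since $\Pi_n\{\alpha(s_0)\ne0\}\to1$, we conclude that

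$$\liminf_nE\,\Pi_n\{\mathcal E(s_0)\ne0\}\ge\Phi(-\|g_\beta\|_{\mathbb H})>0.\qquad∎$$
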